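# StairCast: The Size–Accuracy Staircase of Shortlists for Non-negative Tensor Forecasts

Claude

*Autonomous unpublished manuscript*

***Abstract*—Given a non-negative rank-$F$ model of $N$ users and $N$ topics, how many of the $N^2$ pairs must we keep to be ready for every forecast of the time factor? TensorCast inspects few pairs when its factors follow power-laws. We study arbitrary non-negative factors and forecasts. We show that (a) *$O(FN)$ pairs suffice* to stay within a factor $F^{1/3}$ of the best score for all forecasts at once, and (b) *all $N^2$ pairs can be necessary* for a factor of order $(F/\log N)^{1/3}$. This is one step of a staircase. Take a fixed number $d$ of non-time modes, with $F=\omega(\log N)$ and $F=N^{o(1)}$. The worst-case list size for a factor $(F/\log N)^\theta$ is $N^{d-h+o(1)}$ when $\theta$ lies strictly between the $h$-th and the next of the thresholds $\frac1{d+1},\frac2{d+2},\dots,\frac d{2d}$. The list in (a) is built once, in time quadratic in $N$. In near-linear time we obtain a factor $O(F^{2/3})$. That exponent is optimal for algorithms that index the three factor matrices separately and then read $o(N)$ bits.**

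## I. INTRODUCTION

Suppose we have factorized the history of who used which hashtag. The user and topic factors are now fixed, but the time factor will be forecast many times, for different horizons and with different methods. Can we discard most (user, topic) pairs today and still return a high-scoring pair whatever the forecast says?

TENSORCAST [1] keeps one sorted queue of pairs per factor. Under a power-law assumption with exponent $\alpha$, its analysis bounds by $KSF^{1+1/\alpha}$ the number of entries checked to find the top $K$ over $S$ time-steps. Without that assumption, exact answers can require every pair, already at rank 3 (Observation 1). So the question becomes how much accuracy a short list must give up.

*Informal Problem.* ***Shortlisting Interactions***
**Given** non-negative user and topic factors.
**Find** a small set of pairs that contains nearly best pairs for every non-negative forecast.

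The heads of the $F$ queues lose a factor $F$. General results on convex bodies lose about $\sqrt F$, and for unstructured candidates no proper subset does much better. Our candidates are products of a user and a topic, and this creates a new regime between keeping almost nothing and keeping everything. Table I summarizes the answer.

TABLE I. WORST-CASE LIST SIZE FOR LOSS $(F/\ln N)^\theta$, WHEN $F=\omega(\log N)$ AND $F=N^{o(1)}$

| Two non-time modes | Size | Three non-time modes | Size |
|---|---|---|---|
| $0<\theta<1/3$ | $N^2$ | $0<\theta<1/4$ | $N^3$ |
| $1/3<\theta<1/2$ | $N^{1+o(1)}$ | $1/4<\theta<2/5$ | $N^{2+o(1)}$ |
| $\theta>1/2$ | $N^{o(1)}$ | $2/5<\theta<1/2$ | $N^{1+o(1)}$ |
| | | $\theta>1/2$ | $N^{o(1)}$ |

Our contributions, all for non-negative factors and forecasts, are:

1) **Cube-root shortlists:** $O(KFN)$ pairs preserve each of the top $K$ scores within $F^{1/3}$ (Theorem 1). A version for novel relations has size near-linear in $N$ and the number of known pairs, for fixed $K$ and $F$ (Corollary 1).
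2) **Matching lower bounds:** for every fixed order we locate all the steps of the staircase, unconditionally, in the range of $F$ of Table I (Theorem 3, Corollary 2).
3) **Separate indexes:** a factor $(3F)^{2/3}$ is reachable in near-linear time (Theorem 2). On $N\times N\times N$ tensors, no adaptive algorithm that reads $o(N)$ bits from per-mode indexes improves this by more than $O(\log^{2/3}N)$ (Theorem 4).

## II. BACKGROUND

**Notation.** We write $[n]=\{1,\dots,n\}$. As in [1], $\otimes$ is the entrywise product, and powers of vectors are entrywise too. Running times count arithmetic operations. Table II lists the main symbols.

TABLE II. SYMBOLS AND DEFINITIONS

| Symbol | Definition |
|---|---|
| $A^{(1)},\dots,A^{(d)}$ | Non-negative factor matrices with $F$ columns and at most $N$ rows |
| $x=(x_1,\dots,x_d)$ | A tuple: one row index per non-time mode |
| $x_B$ | Restriction of $x$ to a set $B$ of modes |
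| $\pi(x_B)$ | Entrywise product of the rows $A^{(m)}_{x_m}$ over $m\in B$ |
| $s\in\mathbb R^F_{\ge0}$ | A forecast: one future row of the time factor |
| $v_s(x)$ | The score $\sum_f s_f\,\pi_f(x)$ |
| $\theta_h$ | The threshold $h/(d+h)$ |

TENSORCAST is the case $d=2$. There we also allow $N$ users and $M$ topics, with $N,M\ge2$.

### A. Two inequalities

We use Hölder's inequality for non-negative vectors $g^1,\dots,g^n$:
$$\sum_f\big(g^1_f\cdots g^n_f\big)^{1/n}\le\prod_{k=1}^n\|g^k\|_1^{1/n}.\tag{1}$$
We also use Chernoff's bounds. A binomial variable of mean $\lambda$ is at most $\lambda/2$ with probability at most $e^{-\lambda/8}$, and at least $2\lambda$ with probability at most $e^{-\lambda/3}$.

### B. Fair mixtures

Our building block is the optimality condition of proportional fairness [11], written so that it can be chained.

**Lemma 1.** *Let $(u^i)_{i\in I}$ be a finite non-empty family in $\mathbb R^F_{\ge0}$, and let $w\in\mathbb R^F_{\ge0}$. There is a distribution on at most $F$ members of $I$ whose mean $\bar u$ has the following property. For every $i\in I$ there is $w^i\ge0$ with*
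$$w\otimes u^i=w^i\otimes\bar u,\qquad\|w^i\|_1\le\|w\|_1 .$$

*Proof.* Let $G$ be the set of $f$ such that $w_f>0$ and some $u^i_f>0$. If $G$ is empty, take any point mass and $w^i=0$.

Otherwise choose the distribution that maximizes $\sum_{f\in G}w_f\ln\bar u_f$. Then $\bar u_f>0$ on $G$. The derivative in the direction of any $u^i$ is non-positive, so
$$\sum_{f\in G}w_fu^i_f/\bar u_f\le\sum_{f\in G}w_f .$$
Set $w^i_f=w_fu^i_f/\bar u_f$ on $G$ and $w^i_f=0$ elsewhere.

Averaged over the distribution, the displayed inequality is an equality. The support therefore lies in a hyperplane of $\mathbb R^G$. By Carathéodory's theorem, $|G|$ members suffice to give the same mean on $G$. □

We call this a **fair mixture** for the weights $w$. The Appendix computes an **approximate** one, with support at most $F+1$ and $\|w^i\|_1\le3\|w\|_1$, in time $|I|\,\mathrm{poly}(F)$.

## III. RELATED WORK

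### A. Largest entries of factorized tensors

The top-$K$ procedure of [1] is a form of the threshold algorithm of Fagin, Lotem and Naor [2]. Other approaches use sampling [3], relaxations [4] or block-alternating search [5].

For non-negative models, the best of the $F$ single-factor winners is within a factor $F$ of the optimum. Conaty, Mauá and de Campos [6] prove this bound, and show that $F^{1-\varepsilon}$ is NP-hard when the order is unbounded.

For Boolean matrices, Chen [7] shows under SETH that truly subquadratic time allows a factor $(F/\log N)^{\Omega(1)}$ and no better. That work does not identify thresholds for the exponent.

### B. Small subsets for linear objectives

A shortlist is a regret-minimizing set [8] for an implicitly given database. The closest result we know is due to Barvinok [9]. Every compact subset of $\mathbb R^F$ has $4F$ points that preserve the maximum absolute value of every linear function within $3\sqrt F$. With $O\big(\binom{F+k}{k}\big)$ points the factor is $O(\sqrt{F/k})$. Badanidiyuru et al. [10] obtain the exponent $1/2$, with a lower bound, for sketches of maxima of additive functions.

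These results give the last step of our staircase, $\theta_d=1/2$. They ignore the product structure, so with $N^{O(1)}$ points their bounds do not go below order $\sqrt{F/\log N}$. To our knowledge, all the steps below $1/2$ are new.

### C. Ideas we borrow

Proportional fairness has been used for square-root guarantees in voting [12]. Graphs of low-degree polynomials with small intersections are the designs of Nisan and Wigderson [13]. The interval pattern in Lemma 3 resembles the caterpillars used for densest subgraphs [14]. Reductions from multi-party disjointness go back to [15]. Our main new step is to chain fair mixtures across modes so that a single application of (1) gives the optimal exponent.

## IV. PROPOSED: STAIRCAST

For $c\ge1$, call a set $\mathcal L$ of tuples a **$(c,K)$-shortlist** if the following holds. For every forecast $s\ge0$ and every $x\notin\mathcal L$, at least $K$ tuples of $\mathcal L$ have score at least $v_s(x)/c$. A **$c$-shortlist** is the case $K=1$.

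For each $r\le K$, the $r$-th best listed score is then at least $1/c$ times the $r$-th best score overall. Indeed, either the true top $r$ are all listed, or one of them is matched within $c$ by $K$ listed tuples. The same argument applies to the top $K$ over several time-steps.

**Problem 1.** ***Shortlisting***
***Given*** *the matrices $A^{(1)},\dots,A^{(d)}$, a factor $c$ and a number $K$.*
***Find*** *a small $(c,K)$-shortlist.*

**Overview.** Take $d=2$ and $K=1$. Choose a fair mixture $\bar a$ of the users, with all weights equal to 1. For each user $a$, Lemma 1 returns new weights. Use them to choose a fair mixture $\bar b$ of the topics, specific to that user. For every topic $b$ we then have
$$a\otimes b=w\otimes\bar a\otimes\bar b,\qquad\|w\|_1\le F,$$
where $w$ depends on $a$ and $b$.

List every topic with the users in $\bar a$, every user with the topics in its own $\bar b$, and the winner of each single factor. Let $V$ be the best listed score, and let $z=s\otimes a\otimes b$. The vectors $g=s\otimes\bar a\otimes b$ and $g'=s\otimes a\otimes\bar b$ sum to averages of listed scores, hence to at most $V$. Also $z^2=w\otimes g\otimes g'$. By (1),
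$$\sum_fz_f^{2/3}\le F^{1/3}V^{2/3}.$$
The single-factor winners ensure $z_f\le V$, so $\sum_fz_f\le F^{1/3}V$.

The general construction has three parts:

1) **Heavy terms:** a few tuples control the large coordinates of $z$.
2) **Chains and windows:** a schedule says which modes each mixture may depend on.
3) **Layers:** repeating the mixtures on disjoint supports handles $K>1$.

### A. Heavy terms

Fix an integer $t\ge1$. For each vector $n$ of $F$ non-negative integers with sum $t$, take $K$ tuples $y$ with the largest values of $\prod_f\pi_f(y)^{n_f}$ (all tuples, if there are fewer than $K$). Let $\mathcal H_t$ be their union, so $|\mathcal H_t|\le K\binom{F+t-1}{t}$. The set $\mathcal H_1$ consists of the first $K$ entries of each TENSORCAST queue.

**Lemma 2.** *Let $\mathcal L\supseteq\mathcal H_t$ and $x\notin\mathcal L$. Let $V$ be the $K$-th largest score in $\mathcal L$, and let $z=s\otimes\pi(x)$. If $\sum_fz_f^{1-\theta}\le W^\theta V^{1-\theta}$ for some $0<\theta<1$ and $W>0$, then*
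$$v_s(x)\le\big((W/t)^\theta+1-1/t\big)V.$$

*Proof.* Fix $V'>V$ and put $k_f=\lfloor tz_f/V'\rfloor$. Suppose that $\sum_fk_f\ge t$, and choose integers $0\le n_f\le k_f$ with sum $t$. Let $y$ be any of the $K$ tuples taken for $n$. The weighted AM–GM inequality gives
$$v_s(y)\ge\prod_{f:n_f>0}\Big(\frac{t\,s_f\pi_f(y)}{n_f}\Big)^{n_f/t}\ge\prod_{f:n_f>0}\Big(\frac{t\,z_f}{n_f}\Big)^{n_f/t}\ge V'.$$
This contradicts the definition of $V$. Hence $\sum_fk_f\le t-1$.

The remainder $z_f-k_fV'/t$ is at most $\min(V'/t,z_f)\le(V'/t)^\theta z_f^{1-\theta}$. Summing over $f$,
$$v_s(x)\le(1-1/t)V'+(V'/t)^\theta W^\theta V^{1-\theta}.$$
Let $V'$ decrease to $V$. □

### B. Chains and windows

A **block** is a non-empty set of modes. Different blocks may consist of the same modes.

**Lemma 3.** *For $1\le h\le d$ there is a collection of blocks that can be split into $h$ **chains**, and also into $d$ **windows**, such that:*

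(i) *each chain is an ordered partition of the $d$ modes;*

(ii) *the blocks of each window are disjoint and cover exactly $h$ modes;*

(iii) *the **prefix** $P(B)$ of a block $B$, meaning the union of the blocks before it in its chain, contains no mode of the window of $B$.*

*Proof.* Put $j=d-h$ and identify the modes with the residues modulo $d$. Label the positions $0,\dots,hj-1$ by their residues. Cut this line into $h$ intervals of length $j$, and also into $j$ intervals of length $h$. Each non-empty intersection of two intervals, one of each kind, is a block.

For each interval of the first kind, take its blocks from left to right. Then append a final block made of the $h$ modes that the interval misses. These are the $h$ chains. (If $j=0$, each chain has only its final block.)

The blocks in an interval of the second kind form a window, and each final block is a window by itself. This gives $j+h=d$ windows. Properties (i) and (ii) are clear, and so is (iii) for final blocks.

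Any other block with a non-empty prefix begins at the left end of its window. Its prefix fills fewer than $j$ positions immediately to the left. Prefix and window together occupy fewer than $d$ consecutive positions, so their residues are distinct. □

For example, for $d=3$ and $h=2$ the chains are $(\{0\},\{1,2\})$ and $(\{1\},\{0,2\})$. The blocks $\{0\}$ and $\{1\}$ share a window, and the other two blocks are windows by themselves.

### C. The shortlist

**Theorem 1.** *Let $1\le h\le d$ and $K,t\ge1$. Any non-negative factor matrices have a $(c,K)$-shortlist $\mathcal L$ with*
$$c=(F/t)^{\theta_h}+1-1/t,\qquad|\mathcal L|\le d\,(dKF)^hN^{d-h}+K\binom{F+t-1}{t}.$$
*In particular, for $N$ users and $M$ topics there is an $(F^{1/3},K)$-shortlist with at most $(2K-1)F(N+M)+KF$ pairs.*

*Proof.* **Construction.** We use $R=d(K-1)+1$ layers and process each chain of Lemma 3 from left to right. For every layer $\ell$ we maintain weights $w^\ell(x_P)$ that depend only on the values of the modes $P$ already processed in that chain. Initially the weights are all 1.

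Consider a block $B$ with prefix $P$, and fix a value of $x_P$. Start with $U^0=\emptyset$. For $\ell=1,\dots,R$, let $\mu^\ell$ be a fair mixture, for the weights $w^\ell(x_P)$, of the vectors $\pi(y_B)$ with $y_B\notin U^{\ell-1}$. Put $U^\ell=U^{\ell-1}\cup\operatorname{supp}\mu^\ell$. If no such $y_B$ remains, put $U^\ell=U^{\ell-1}$. Write $U_B(x_P)=U^R$, which has at most $RF$ elements.

For each value of $x_B$, define a distribution $\nu^\ell_B$ and the next weights as follows.

- If $x_B\notin U^{\ell-1}$, let $\nu_B^\ell=\mu^\ell$, and let $w^\ell(x_{P\cup B})$ be the vector that Lemma 1 gives for $\pi(x_B)$.
- If $x_B\in U^{\ell-1}$, let $\nu_B^\ell$ be the point mass at $x_B$, and keep the weights unchanged.

Let $\bar u^\ell_B$ be the mean of $\pi(y_B)$ under $\nu^\ell_B$. In both cases $\nu^\ell_B$ is supported in $U_B(x_P)$, the weights sum to at most $F$, and
$$w^\ell(x_P)\otimes\pi(x_B)=w^\ell(x_{P\cup B})\otimes\bar u^\ell_B.\tag{2}$$

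For each window $H$, define
$$\mathcal L_H=\{y:\ y_B\in U_B(y_{P(B)})\text{ for every block }B\text{ of }H\}.$$
Let $\mathcal L$ be the union of $\mathcal H_t$ and the $d$ sets $\mathcal L_H$.

**Size.** By (iii), fixing the $d-h$ modes outside $H$ fixes every set $U_B$ in the definition of $\mathcal L_H$. A window has at most $h$ blocks, so $|\mathcal L_H|\le N^{d-h}(RF)^h$, and $R\le dK$. For $d=2$ and $h=t=1$, the two windows contribute at most $RFM$ and $RFN$ pairs.

**A good layer.** Fix $s$ and $x\notin\mathcal L$, and let $V$ be the $K$-th largest score in $\mathcal L$. For a window $H$ and a layer $\ell$, let $D^\ell_H$ be the following distribution on tuples. Keep $x$ outside $H$, and draw the blocks $B$ of $H$ independently from the $\nu^\ell_B$ defined for $x$. By (iii) no prefix of these blocks changes, so $D^\ell_H$ is supported in $\mathcal L_H$.

Since $x\notin\mathcal L_H$, some block $B$ of $H$ has $x_B\notin U_B(x_{P(B)})$. For this block the first case applies in every layer, and the supports of the $\mu^\ell$ are disjoint. Hence $D^1_H,\dots,D^R_H$ have disjoint supports.

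At most $K-1$ listed tuples score more than $V$. Each of them appears in at most one layer per window. As $R>d(K-1)$, there is a layer in which none of them appears in any window. Fix this layer and drop the index $\ell$.

**The product identity.** For each window put
$$g^H=s\otimes\pi(x_{[d]\setminus H})\otimes\bigotimes_{B\text{ in }H}\bar u_B .$$
Then $\|g^H\|_1$ is the expected score under $D_H$, so it is at most $V$.

Apply (2) along a chain $C$. Its final weights $w^C$ satisfy $\|w^C\|_1\le F$ and $\pi(x)=w^C\otimes\bigotimes_{B\text{ in }C}\bar u_B$. Multiplying over the $h$ chains,
$$\pi(x)^h=\bigotimes_Cw^C\otimes\bigotimes_{\text{all }B}\bar u_B .$$
Each mode lies in exactly $h$ blocks, and hence in exactly $h$ windows. Multiplying over the $d$ windows,
$$\bigotimes_Hg^H=s^d\otimes\pi(x)^{d-h}\otimes\bigotimes_{\text{all }B}\bar u_B .$$
With $z=s\otimes\pi(x)$, these two identities give
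$$z^d=\bigotimes_Cw^C\otimes\bigotimes_Hg^H.$$
The right side has $h+d$ factors, so (1) yields
$$\sum_fz_f^{d/(d+h)}\le F^{h/(d+h)}V^{d/(d+h)}.$$
Lemma 2, with $\theta=\theta_h$ and $W=F$, now gives $v_s(x)\le cV$. □

### D. Novel relations

TENSORCAST also ranks pairs that have never been observed. A **shortlist of novel pairs** is defined as before, with $\mathcal L$ and $x$ both restricted to pairs outside a given set of $E$ known pairs.

**Corollary 1.** *For $N$ users, $M$ topics and any $E$ known pairs, there is an $(F^{1/3},K)$-shortlist of novel pairs of size $O\big(KF(N+M+E)\log M\big)$.*

*Proof.* For a user with $\Delta$ known topics, the novel topics form at most $\Delta+1$ intervals of $[M]$. Split them into $O((\Delta+1)\log M)$ disjoint dyadic intervals. For each dyadic interval $J$, let $I_J$ be the set of users whose splitting contains $J$.

The non-empty rectangles $I_J\times J$ partition the novel pairs. Moreover $\sum_J|I_J|=O((N+E)\log M)$ and $\sum_J|J|=O(M\log M)$. Apply Theorem 1 to each rectangle and take the union. Every unlisted novel pair is matched by $K$ listed pairs of its own rectangle. □

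### E. Complexity Analysis

Let $d=2$ and $h=t=1$. With approximate mixtures, the weights at the end of the chain sum to at most $9F$. The proof of Theorem 1 then gives a $((9F)^{1/3},K)$-shortlist of size $O(KF(N+M))$ in time $KNM\,\mathrm{poly}(F,\log(N+M))$. This quadratic cost is paid once, and afterwards each forecast takes time linear in $N+M$.

The quadratic cost can be avoided at the price of a larger factor.

**Theorem 2.** *For non-negative factors of $N$ users and $M$ topics, a $((3F)^{2/3},K)$-shortlist of size $O(F^2K\log 2K)$ can be built in time $K(N+M)\,\mathrm{poly}(F,\log(N+M))$. For $K=1$ it uses $O(F)$ users and $O(F)$ topics, each set chosen from its own factor matrix alone.*

*Proof.* For $i=1,\dots,K$, let $I_i$ be the support of an approximate fair mixture, with unit weights, of the users not in $I_1,\dots,I_{i-1}$. Stop early if no user remains. Define sets $J_j$ of topics in the same way. List $\mathcal H_1$ and all products $I_i\times J_j$ with $ij\le K$. There are $O(K\log2K)$ such products. The set $\mathcal H_1$ is found by sorting and priority queues, as in [1].

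Take an unlisted pair with rows $a$ and $b$, and let $V$ be the $K$-th largest listed score. Let $i$ be the layer of the user, or $K$ if it has none, and define $j$ likewise for the topic. Then $ij\ge K$.

The first $K$ cells of $[i]\times[j]$ in lexicographic order form a downward closed set. Each such cell $(i',j')$ therefore has $i'j'\le K$. The $K$ corresponding products are listed and disjoint, so one of them contains no score above $V$.

Our user and topic were still available when the two mixtures $\bar a$ and $\bar b$ of that product were chosen. Thus $a=w\otimes\bar a$ and $b=w'\otimes\bar b$, with $\|w\|_1,\|w'\|_1\le3F$. It follows that
$$z=s\otimes a\otimes b=w\otimes w'\otimes(s\otimes\bar a\otimes\bar b),$$
and the last vector sums to at most $V$. By (1), $\sum_fz_f^{1/3}\le(3F)^{2/3}V^{1/3}$. Apply Lemma 2 with $\theta=2/3$, $W=3F$ and $t=1$. □

## V. LOWER BOUNDS

We answer four questions:

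Q1. **Exactness**: Can a short list be exact?
Q2. **List size**: Are the exponents of Theorem 1 optimal?
Q3. **Adaptivity**: Can an adaptive search beat Theorem 2?
Q4. **Running time**: Does the exponent $1/3$ matter for algorithms that use no list?

All bounds are stated for $K=1$ and $N\ge2$. They extend to larger $K$, since a $(c,K)$-shortlist is also a $c$-shortlist.

### *Q1 - Exactness*

**Observation 1.** *For $F=3$, there are $N$ users and $N$ topics such that every pair is the unique winner at some step of one linear forecast.*

*Proof.* Put $\alpha_i=(i-1)/N$ and $\beta_j=(j-1)/N^2$. Take the rows $e^{-\alpha_i}(\alpha_i,1,1)$ and $e^{-\beta_j}(1,\beta_j,1)$, and the forecasts $s=(1,1,k/N^2)$ for $k\in[N^2]$.

The score is $(u+k/N^2)e^{-u}$ with $u=\alpha_i+\beta_j$. Its unique maximum is at $u=1-k/N^2$. Each of these $N^2$ values of $u$ belongs to exactly one pair. □

### *Q2 - List size*

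**Theorem 3.** *Let $1\le h\le d$ and $c\ge1$. Assume one of the following:*

(a) *$c\le\frac14\big(F/(16d\ln N)\big)^{\theta_h}$; or*

(b) *$c<(q/r)^h$, $F\ge q^{d+h}$ and $N\le q^{r+1}$, for a prime power $q\ge d$ and an integer $r\ge1$.*

*Then there are binary $N\times F$ factor matrices for which every $c$-shortlist has at least $N^{d-h+1}/\binom d{h-1}$ tuples. In case (b) the matrices are explicit.*

*Proof.* We construct matrices and a number $T$ such that:

- every $\pi(x)$ has more than $cT$ ones;
- $\pi(x)\otimes\pi(y)$ has at most $T$ ones whenever $x$ and $y$ differ in at least $h$ modes.

Given these, take the forecast $s=\pi(x)$. A $c$-shortlist must contain a tuple scoring more than $T$, and this tuple differs from $x$ in at most $h-1$ modes. Each listed tuple is that close to at most $\binom d{h-1}N^{h-1}$ of the $N^d$ tuples $x$. The bound follows.

(a) Put $\lambda=16d\ln N$ and $p=(\lambda/F)^{1/(d+h)}$. Since $c\ge1$, we have $p<1$. Let all entries be 1 independently with probability $p$.

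The number of ones in $\pi(x)$ is binomial with mean $\lambda p^{-h}\ge\lambda$. For $x$ and $y$ as above, $\pi(x)\otimes\pi(y)$ involves at least $d+h$ distinct rows. Its number of ones is therefore dominated by a binomial of mean $\lambda$.

We have $N^de^{-\lambda/8}+N^{2d}e^{-\lambda/3}<1$. So for some outcome, all counts of the first kind exceed $\lambda p^{-h}/2$ and all counts of the second kind are below $2\lambda$. Take $T=2\lambda$, and note that $c\le p^{-h}/4$.

(b) Index the columns by $(\tau,u)\in\mathbb F_q^h\times\mathbb F_q^d$, and let any extra columns be zero. Choose distinct $\xi_1,\dots,\xi_d\in\mathbb F_q$, and put $\phi_m(\tau)=\sum_{k=1}^h\tau_k\xi_m^{k-1}$. By the Vandermonde determinant, any $h$ of the values $\phi_m(\tau)$ determine $\tau$.

Choose distinct polynomials $P_1,\dots,P_N$ over $\mathbb F_q$ of degree at most $r$, and set
$$A^{(m)}_{i,(\tau,u)}=1\iff u_m=P_i(\phi_m(\tau)).$$
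Then $\pi(x)$ has exactly one 1 for each $\tau$, so it has $q^h$ ones.

If $x_m\ne y_m$, a common 1 of $\pi(x)$ and $\pi(y)$ requires $\phi_m(\tau)$ to be one of the at most $r$ roots of $P_{x_m}-P_{y_m}$. With $h$ such modes, at most $r^h$ values of $\tau$ remain. Take $T=r^h$. □

For instance, let $d=2$, $F=q^3$ and $N=q^4$. Then $O(N^{7/4})$ pairs always achieve $F^{1/3}$, while any factor below $F^{1/3}/3$ can require all $N^2$ pairs.

More generally, let $N\le F^C$ for a constant $C$. Take a prime $q$ within a factor 2 below $F^{1/(d+h)}$, and $r=\lceil2C(d+h)\rceil$. For large $F$, part (b) then matches the factor $F^{\theta_h}$ up to a constant that depends on $C$ and $d$.

**Corollary 2 (The staircase).** *Fix $d\ge1$ and $\theta>0$ with $\theta\notin\{\theta_1,\dots,\theta_d\}$. Let $h$ be the number of these thresholds below $\theta$. Suppose that $F/\ln N\to\infty$ and $F=N^{o(1)}$. Then the size of the smallest $(F/\ln N)^\theta$-shortlist, in the worst case over non-negative factors, is $N^{d-h+o(1)}$.*

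*Proof.* Put $\rho=F/\ln N$. For $h<d$ and large $N$, the lower bound is Theorem 3(a) applied with $h+1$. For $h=d$ it is trivial.

The upper bound is trivial for $h=0$. Otherwise choose $\delta>0$ with $(1+\delta)\theta_h<\theta$, and put $t=\lceil\rho^{-\delta}\ln N\rceil$. Then $F/t\le\rho^{1+\delta}$, so the factor in Theorem 1 is at most $\rho^\theta$ for large $N$.

It remains to bound $\binom{F+t-1}{t}$. If $t=1$, it equals $F$. If $t>1$, then $t\le2\rho^{-\delta}\ln N\le F$ for large $N$, and
$$\ln\binom{F+t-1}{t}\le t\ln\frac{2eF}{t}\le2\rho^{-\delta}\ln\big(2e\rho^{1+\delta}\big)\ln N=o(\ln N).$$
In both cases the list has size $N^{d-h+o(1)}$. □

**Consequence for TENSORCAST.** With ties broken in a fixed way, the order of the pairs in each of its queues does not depend on the forecast. Consider any method that draws its candidates from $Q$ such queues, however they are built, scheduled and stopped. If it reads at most $D$ entries from each, all its answers lie in one set of at most $QD$ pairs. So, to guarantee a factor as small as in Theorem 3 with $d=2$ and $h=1$, it needs $D\ge N^2/Q$.

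### *Q3 - Adaptivity*

Now consider an $N\times N\times N$ tensor, with $N$ forecasts as the rows of the third factor matrix. Give the three matrices to three parties who write on a common board.

This model covers any algorithm that preprocesses each matrix separately, at unlimited cost, and then queries the three indexes adaptively. Each bit read is a bit written on the board. By Theorem 2, publishing $O(F)$ rows suffices for a factor $(3F)^{2/3}$.

We use the following result of Bar-Yossef, Jayram, Kumar and Sivakumar [16]. Three parties hold subsets of $[N]$. The sets are either pairwise disjoint, or share one common element and are otherwise pairwise disjoint. Telling these cases apart with probability $2/3$ requires $\Omega(N)$ bits.

**Theorem 4.** *Let $1\le c\le\frac14\big(F/(32\ln N)\big)^{2/3}$. A randomized protocol that, with probability $2/3$, names an entry within a factor $c$ of the largest must write $\Omega(N)$ bits in the worst case. This holds even for binary factors.*

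*Proof.* Put $\lambda=32\ln N$ and $p=(\lambda/F)^{1/3}$. Draw sets $Z_1,\dots,Z_N\subseteq[F]$, including each element independently with probability $p$. We have $Ne^{-\lambda/8}+N^3e^{-\lambda/3}<1$. So we can fix sets such that every $|Z_i|>\lambda p^{-2}/2\ge2c\lambda$, and any three with distinct indices share fewer than $2\lambda$ elements.

A party holding $X\subseteq[N]$ uses the indicator of $Z_i$ as its row $i$ if $i\in X$, and the zero row otherwise. If the three sets have a common element $i$, the entry $(i,i,i)$ exceeds $2c\lambda$. A correct answer then exceeds $2\lambda$.

Such an entry has three non-zero rows and a repeated index. The repeated index belongs to two of the sets, so it is the common element. With nine more bits, the parties test whether any of the three named indices lies in all their sets. This solves the disjointness problem. □

### *Q4 - Running time*

In 3SUM we are given three sets of $N$ integers in $[-N^3,N^3]$, and we ask for one integer from each with sum zero. It has recently been solved in truly subquadratic time [17], but we know of no near-linear algorithm.

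**Proposition 1.** *There is a constant $\gamma>0$ with the following property. Suppose that, for binary $N\times F$ factors of a three-way tensor, an entry within a factor $\max(1,\gamma F^{1/3}/\log N)$ of the largest can be found in time $N^{1+o(1)}\mathrm{poly}(F)$. Then 3SUM can be solved in time $N^{1+o(1)}$.*

*Proof.* Let $Q=\lceil\log^2N\rceil$. Use one column $(p,u,u')$ for each prime $p\in(Q,2Q]$ and each pair of residues $u,u'$ modulo $p$. Pad with zero columns to $F=4Q^3$. An integer of the first, second or third set has a 1 in this column if it is congruent modulo $p$ to $u$, to $u'$ or to $-u-u'$, respectively.

Each entry counts the primes in $(Q,2Q]$ that divide the sum of its three integers. The count is $\Omega(Q/\log Q)$ for a zero sum, and at most $\log(3N^3)/\log Q$ otherwise. The ratio is $\Omega(F^{1/3}/\log N)$. For small $\gamma$ and large $N$, the entry returned therefore has sum zero whenever any entry does. □

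## VI. CONCLUSIONS

We determined how far forecast-independent candidate lists can go once the power-law assumption of TENSORCAST is removed. For non-negative factors and forecasts:

1) **Cube-root shortlists:** $O(KF(N+M))$ pairs achieve a factor $F^{1/3}$.
2) **Matching lower bounds:** for fixed $d$, $F=\omega(\log N)$ and $F=N^{o(1)}$, the exponent of the list size is an integer between thresholds, and it drops by one at each $h/(d+h)$.
3) **Separate indexes:** on $N\times N\times N$ tensors, $2/3$ is the optimal exponent of $F$, up to a factor $O(\log^{2/3}N)$, for algorithms that read $o(N)$ bits from per-mode indexes.

These are worst-case statements about model scores, and we report no experiments. Our hard instances do not follow power-laws, so they do not conflict with the guarantee in [1]. Apart from Observation 1, the lower bounds need $F$ to exceed a large multiple of $\log N$.

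We leave open the best exponent for unrestricted near-linear-time algorithms. It is at most $2/3$, and it is at least $1/3$ unless 3SUM can be solved in near-linear time.

## APPENDIX: COMPUTING FAIR MIXTURES

The following greedy procedure is in the spirit of Khachiyan's rounding algorithm [18]. Use the set $G$ of Lemma 1, which we may assume is non-empty. For $f\in G$, put $p_f=w_f/\sum_{f'\in G}w_{f'}$ and $m_f=\max_iu^i_f$.

Start with a multiset of $n=F$ vectors that includes a maximizer of each coordinate in $G$. Let $U$ denote the sum of the multiset. While some $i$ satisfies
$$\sum_{f\in G}p_fu^i_f/U_f>3/n,$$
add $u^i$ to the multiset and increase $n$ by one. On termination, $\bar u=U/n$ satisfies $\sum_{f\in G}p_fu^i_f/\bar u_f\le3$ for all $i$. The vectors $w^i$ defined as in Lemma 1 thus have $\|w^i\|_1\le3\|w\|_1$.

To bound the number of steps, let $\Phi=\sum_{f\in G}p_f\ln(U_f/m_f)$. Initially $\Phi\ge0$, and always $\Phi\le\ln n$. Since $u^i_f\le U_f$, and $\ln(1+y)\ge y\ln2$ on $[0,1]$, a step taken at size $n$ raises $\Phi$ by more than $(3\ln2)/n>2/n$. Reaching a size $n>F$ therefore implies $2\ln(n/F)<\ln n$, that is, $n<F^2$.

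Each step costs $O(|I|F)$. Finally, Gaussian elimination reduces the support to $F+1$ vectors without changing $\bar u$, in time $\mathrm{poly}(F)$.
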